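\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cvar}{\operatorname{CVaR}_{\delta}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\opt}{\overline{\Delta}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Stability and Risk Bounds with the Optimal Deviation Term $\gamma\left(1+\frac12\log\frac1\delta\right)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Bernstein condition, a $\gamma$-uniformly stable algorithm that almost minimizes the empirical risk has an excess risk bound whose stability term is $O(\gamma\log(1/\delta))$ at confidence $1-\delta$ (Klochkov, Zhivotovskiy, NeurIPS 2021), (Nguyen-Cung, Nguyen, 2026). We determine exactly how far this term can be reduced. We construct a convex problem and a $\gamma$-stable algorithm whose optimization and sampling errors are polynomially smaller than $\gamma$, but whose excess risk is at least $(1-o(1))\gamma(1+\frac12\log\frac1\delta)$ with probability $\delta$. We then prove the matching upper bound, with the same two constants, for every algorithm that ignores the order of its sample. Consequently, in this regime the largest possible probability that such an algorithm has excess risk above $t\gamma$ converges to $\min\{1,e^{2-2t}\}$. The same constants are optimal for the generalization error.
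\end{abstract}

\section{Introduction}

An algorithm whose predictions depend little on any single observation generalizes well on average. How badly it can fail on an unlucky sample is a harder question, and it has driven the theory of uniform stability since the paper of Bousquet and Elisseeff \cite{BE02}.

We use the following notation. The sample $S=(X_1,\dots,X_n)$ consists of independent observations with distribution $P$ on $\mathcal X$. An algorithm maps it to a decision rule $w_n=w_n(S)\in\mathcal W$. Given a loss $\ell:\mathcal X\times\mathcal W\to[0,M]$, we write
\[
R(w)=\E\,\ell(X,w),\qquad R_n(w)=\frac1n\sum_{i=1}^n\ell(X_i,w).
\]
The algorithm is \emph{$\gamma$-stable} if
\[
|\ell(x,w_n(S))-\ell(x,w_n(S'))|\le\gamma
\]
for all $x\in\mathcal X$ and all samples $S,S'$ that differ in one observation. It is \emph{symmetric} if its output does not depend on the order of the observations. Symmetry is a standing assumption in \cite{BE02}. It holds for strongly convex empirical risk minimization (ERM) and for full-batch gradient methods.

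Feldman and Vondr\'ak \cite{FV18,FV19} and Bousquet, Klochkov and Zhivotovskiy \cite{BKZ20} bounded the \emph{generalization error} $R(w_n)-R_n(w_n)$ up to logarithmic factors. Such bounds contain a sampling error of order $M/\sqrt n$, which hides the effect of stability when $\gamma$ is small. Klochkov and Zhivotovskiy \cite{KZ21} showed that this term disappears from the \emph{excess risk} if the Bernstein condition holds with a parameter $B$ and the algorithm minimizes $R_n$ up to an error $\opt$. Their bound has an extra factor $\log n$, which was recently removed by Nguyen-Cung and Nguyen \cite{NN26a,NN26b}. The result is that, with probability at least $1-\delta$,
\begin{equation}\label{eq:known}
R(w_n)-\inf_{w\in\mathcal W}R(w)\lesssim\opt+\gamma\log\frac e\delta+\frac{M+B}{n}\log\frac e\delta .
\end{equation}

On the side of lower bounds, Liu and Lu \cite{LL20} treated constant $\delta$. Dewasurendra \cite{D26} and Nguyen-Cung and Nguyen \cite{NN26b} showed that the generalization error can be of order $\gamma\log(1/\delta)$. These results leave two issues. First, a large generalization error does not show that the middle term of \eqref{eq:known} is needed when the other two are negligible. For that, the algorithm has to be an almost exact minimizer on every sample, in a class that satisfies the Bernstein condition. Second, the known bounds match only up to constants. The constant in front of $\gamma\log(1/\delta)$ determines the exponent of the failure probability, and the explicit generalization bound in \cite{NN26a} has $33e\approx90$ in this place. We therefore ask:

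\emph{When the optimization and sampling errors are negligible, how likely can a $\gamma$-stable algorithm be to have excess risk $t\gamma$?}

We show that for symmetric algorithms the answer, as $n\to\infty$, is exactly $\min\{1,e^{2-2t}\}$.

\subsection{Main results}

We use the Bernstein condition in its usual form. It is the case of a single reference minimizer in the condition of \cite{KZ21}, so our example satisfies their condition as well.

\begin{assumption}[Bernstein condition]\label{ass:bern}
There are a minimizer $w^*$ of $R$ over $\mathcal W$ and a number $B>0$ such that, for all $w\in\mathcal W$,
\[
\E(\ell(X,w)-\ell(X,w^*))^2\le B\,(R(w)-R(w^*)).
\]
\end{assumption}

We say that the \emph{optimization error} is at most $\opt$ if $R_n(w_n)-\inf_{w\in\mathcal W}R_n(w)\le\opt$ for every sample. Our first result is the example.

\begin{theorem}\label{th:lower}
Fix $\kappa\in(0,1)$. Let $\gamma=\gamma_n>0$, and let $\delta=\delta_n$ satisfy $\limsup\delta_n<1$ and $\log(1/\delta_n)=o(\log n/\log\log n)$. For all large $n$ there are a distribution on a finite set $\mathcal X$, a compact convex set $\mathcal W$, a loss with values in $[0,M]$ that is convex in $w$ and satisfies Assumption~\ref{ass:bern}, and a symmetric $\gamma$-stable algorithm with optimization error at most $\opt$, such that
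\[
M+B\le\gamma\,n^{\kappa+o(1)},\qquad\opt\le\gamma\,n^{-\kappa+o(1)},
\]
and, with probability at least $\delta$,
\[
R(w_n)-R(w^*)\ge(1-o(1))\,\gamma\left(1+\frac12\log\frac1\delta\right).
\]
If $\kappa<1/2$, the same lower bound holds for $R(w_n)-R_n(w_n)$.
\end{theorem}

For $\kappa=1/2$, the first and third terms of \eqref{eq:known} are at most $\gamma n^{-1/2+o(1)}$, so the excess risk is due to the stability term alone. Our second result shows that neither of the constants $1$ and $1/2$ can be increased.

\begin{theorem}\label{th:upper}
Let $w_n$ be symmetric and $\gamma$-stable, let the loss take values in $[0,M]$, and let $\delta\in(0,1)$.
\begin{enumerate}
\item With probability at least $1-\delta$,
\begin{equation}\label{eq:gen}
R(w_n)-R_n(w_n)\le\gamma\left(1+\frac12\log\frac1\delta\right)+M\sqrt{\frac1n\log\frac1\delta}.
\end{equation}
\item Suppose also that Assumption~\ref{ass:bern} holds and that the optimization error is at most $\opt$. For every $\eta\in(0,1]$, with probability at least $1-\delta$,
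\begin{equation}\label{eq:excess}
R(w_n)-R(w^*)\le(1+\eta)\left[\opt+\gamma\left(1+\frac12\log\frac1\delta\right)\right]+\frac{6(M+B)}{\eta n}\log\frac1\delta .
\end{equation}
\end{enumerate}
\end{theorem}

The proof gives more: each right-hand side bounds the mean of the left-hand side conditioned on any event of probability at least $\delta$. Together, the two theorems identify the worst-case tail.

\begin{corollary}\label{cor:tail}
For every $t\ge0$,
\[
\lim_{n\to\infty}\ \sup\ \Pr\bigl(R(w_n)-R(w^*)>t\gamma\bigr)=\min\{1,e^{2-2t}\},
\]
where the supremum is over all learning problems satisfying Assumption~\ref{ass:bern} and all symmetric $\gamma$-stable algorithms such that $\opt+(M+B)/n\le\gamma n^{-1/3}$.
\end{corollary}

Three cases are not covered. We prove the upper bound only for symmetric algorithms; for the others, \eqref{eq:known} matches Theorem~\ref{th:lower} up to a constant factor. We do not claim that the constant $1/2$ is attained when $\delta$ is polynomially small in $n$. Finally, the algorithm of Theorem~\ref{th:lower} has a positive optimization error, so the theorem gives no lower bound for exact ERM.

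\paragraph{Additional notation.}
We write $f\lesssim g$ if $f\le cg$ for an absolute constant $c$. Logarithms are natural, and throughout
\[
p=\log(1/\delta).
\]
The projection of a real number onto $[a,b]$ is denoted by $\clip_{[a,b]}$, and $\|\cdot\|$ is the Euclidean norm. For a function $g$ on $\mathcal X$, its population and sample means are $Pg$ and $P_Sg$. All functions are assumed to be measurable.

\section{A convex problem with the heaviest possible tail}\label{sec:example}

The simplest way to overfit is to memorize the sample, that is, to pay a loss $a\ind\{x\notin S\}$. This produces an excess risk of about $a$, but it is only $a$-stable. Our algorithm memorizes with $a$ larger than $\gamma$ and conceals this from the definition of stability. We first describe the idea informally, with $\gamma=1$.

Let the points of $\mathcal X$ be almost orthogonal vectors in $\{-1,1\}^d$, and let $y=\sum_{z\in S}z$. When a point enters the sample, the linear function $x\mapsto\frac\beta d\langle y,x\rangle$ increases by $\beta$ at that point and hardly moves elsewhere. So it cancels the sensitivity of $\beta\ind\{x\notin S\}$. It also cancels the overfitting, because it is larger on the sample than off it. We now reduce each coordinate of $y$ modulo a period $\omega\ll\sqrt n$. This leaves the local behavior of the function unchanged, but its coefficients become too small to distinguish $P_S$ from $P$.

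The price is a jump of size $\beta\omega/d$ whenever a coordinate wraps around. One replacement moves a coordinate by at most $2$, so a $1$-stable algorithm can spread this jump over a \emph{wall} of width $2\beta\omega/d$. For small $\beta$, the probability that some coordinate lies in a wall is about $2\beta$. Outside the walls no stability has been spent, and there the construction can be repeated with a much shorter period. After $k$ rounds we have memorized by $\beta k$ on an event of probability about $e^{-2\beta k}$, and one more unit of memorization needs no concealment.

Nesting oscillations of separated periods is the idea behind the staircase laminates used for counterexamples in the calculus of variations \cite{F03,CFM05}. Approximating the identity by the Gram matrix of almost orthogonal vectors is also classical; see \cite{A09}. The lower bound of \cite{D26} relies on a different mechanism, the selection of a rare extreme feature.

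\subsection{The loss and its Bernstein parameter}\label{sec:loss}

Under the assumptions of Theorem~\ref{th:lower}, choose $\eps=\eps_n\to0$ so slowly that $p/\eps^3=o(\log n/\log\log n)$. Set
\begin{equation}\label{eq:param}
\beta=\eps^3,\quad k=\left\lfloor\frac{(1-\sqrt\eps)\,p}{2\beta}\right\rfloor,\quad d=\lceil\log^6n\rceil,\quad D=kd,\quad\theta=\frac1{\log^2n},\quad\lambda=n^\kappa,\quad\rho_j=d^{2j}.
\end{equation}
From now on $n$ is sufficiently large. Since $p$ is bounded away from zero,
\begin{equation}\label{eq:sizes}
\max\{k,\,p,\,1/\eps\}\le\log n,\qquad D\rho_{k+1}=n^{o(1)},\qquad\beta k=(1-o(1))\,p/2 .
\end{equation}

We split $x\in\R^D$ into blocks $x^1,\dots,x^k\in\R^d$. Let $\mathcal X\subset\{-1,1\}^D$ be a set of $n^2$ points whose average $\bar x$ satisfies $\|\bar x\|_\infty\le\theta/2$, and such that
\begin{equation}\label{eq:orth}
|\langle x^j,z^j\rangle|\le\theta d\qquad\text{for all distinct }x,z\in\mathcal X\text{ and all }j .
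\end{equation}
Such a set exists. Indeed, by Hoeffding's inequality, $n^2$ independent uniform points violate one of these conditions with probability at most $2De^{-n^2\theta^2/8}+2kn^4e^{-\theta^2d/2}<1$.

Let $P$ be uniform on $\mathcal X$. A decision rule is a pair $w=(v,g)$ in $\mathcal W=[-2,2]^D\times[0,1+p]^{\mathcal X}$, and the loss is
\[
\ell(x,w)=\frac\lambda2\|v-x\|^2+g(x).
\]
It is convex in $w$ and bounded by $M=\frac92\lambda D+1+p$. The risk is minimized by $w^*=(\bar x,0)$. Writing $\bar X$ for the sample mean, we have
\begin{equation}\label{eq:risks}
R(w)-R(w^*)=\frac\lambda2\|v-\bar x\|^2+Pg,\qquad R_n(w)-\inf_{\mathcal W}R_n=\frac\lambda2\|v-\bar X\|^2+P_Sg .
\end{equation}
The excess loss equals $\frac\lambda2\langle v-\bar x,v+\bar x-2x\rangle+g(x)$, and $\|v+\bar x-2x\|^2\le25D$. Hence its square is at most $25\lambda D\cdot\frac\lambda2\|v-\bar x\|^2+2(1+p)g(x)$. So Assumption~\ref{ass:bern} holds with $B=25\lambda D+2(1+p)$, and $M+B=n^{\kappa+o(1)}$.

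\subsection{Folding at one scale}

Uniform stability is a requirement on all samples, including the rare ones for which many coordinates lie in walls at once. The next lemma handles them by widening the walls when they are crowded. The function $\chi$ indicates that $y$ is outside the walls.

\begin{lemma}\label{lem:fold}
Let $\eps>0$ be small enough, $\beta=\eps^3$, $\rho\ge3/\eps$ and $\omega=\rho d/\beta$. There are maps $F:\R^d\to[-\rho,\rho]^d$ and $\chi:\R^d\to[0,1]$, both $\omega$-periodic in each coordinate, with the following properties.
\begin{enumerate}
\item If $\|y'-y\|_\infty\le2$, then $|\chi(y')-\chi(y)|\le3/(\eps\rho)$ and
\begin{equation}\label{eq:fold}
\left\|F(y')-F(y)-\frac\beta d(y'-y)\right\|_1\le(1+\eps)\,\ind\{\chi(y)=0\}.
\end{equation}
\item If $y$ is uniform on $[0,\omega)^d$, then $\Pr(\chi(y)=1)\ge1-2\beta(1+C\eps)$, where $C$ is an absolute constant.
\end{enumerate}
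\end{lemma}

\subsection{A stable almost risk minimizer}

For $j=1,\dots,k$, let $F_j$, $\chi_j$, $\omega_j$ be given by Lemma~\ref{lem:fold} with $\rho=\rho_j$. Fix shifts $\xi^j\in\R^d$, to be chosen later, and put
\[
y^j(S)=\xi^j+\sum_{z\in\mathcal X}\ind\{z\in S\}\,z^j .
\]
Repeated observations are thus counted once. We always evaluate $F_j$ and $\chi_j$ at $y^j(S)$. We add the cutoff $\chi_{k+1}=\clip_{[0,1]}(2-\|\bar X\|_\infty/\theta)$ and set
\[
\pi_j=\min\{\chi_{j+1},\dots,\chi_{k+1}\},\qquad j=0,\dots,k .
\]
The factor $\pi_j$ switches off scale $j$ inside the walls of all coarser scales. Define
\[
V=(\pi_1F_1,\dots,\pi_kF_k)\in\R^D,\qquad a=\pi_0+\beta\sum_{j=1}^k\pi_j .
\]
The algorithm returns $w_n=(v,g)$, where
\begin{equation}\label{eq:alg}
v=\bar X-V/\lambda,\qquad g(x)=a\,\ind\{x\notin S\}.
\end{equation}
It is symmetric. Its output lies in $\mathcal W$ because $\rho_k\le\lambda$ and $a\le1+\beta k\le 1+p$.

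\begin{proposition}\label{prop:stable}
For every choice of the shifts, the algorithm \eqref{eq:alg} is $(1+O(\eps))$-stable, and its optimization error is at most $n^{-\kappa+o(1)}$.
\end{proposition}

\section{Proofs}

We begin with the tools for the upper bound. For a bounded random variable $Z$, we use the conditional value at risk, which has the two standard representations (see \cite[Section 4.4]{FS16})
\begin{equation}\label{eq:cvar}
\cvar(Z)=\max\bigl\{\E[\nu Z]:\ 0\le\nu\le1/\delta,\ \E\nu=1\bigr\}=\min_{c\in\R}\bigl\{c+\E(Z-c)_+/\delta\bigr\}.
\end{equation}
The maximum is attained at a function of $Z$, and $Z\le\cvar(Z)$ with probability at least $1-\delta$.

In the next three statements, $\mathcal X$ is finite and all its points have positive mass. Let $S\sim P^n$, $X\sim P$ and a uniform index $I\in\{1,\dots,n\}$ be independent. Write $S^{i\to x}$ for $S$ with its $i$-th observation replaced by $x$, and put $S'=S^{I\to X}$. Thus $X$ is a test point for $S$ and a training point for $S'$. The pair $(S',I)$ determines $X$, and conditionally on this pair the removed observation $X_I$ has law $P$.

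Let $\E_i$ average a function on $\mathcal X^n$ over its $i$-th argument, and set
\[
K=\frac1n\sum_{i=1}^n\E_i,\qquad L=\mathrm{Id}-K .
\]
The operator $L$ is self-adjoint and nonnegative on $L_2(P^n)$. It preserves symmetric functions, and its kernel consists of the constants.

By a \emph{matrix} we mean a function $U(x,i)$. Its mean over $(X,I)$ is denoted by $\avg U$. Its row and column means are $U_1(x)=\E U(x,I)$ and $U_2(i)=\E U(X,i)$. The orthogonal projection of $U$ onto the matrices with zero row and column means is
\[
U^\circ=U-U_1-U_2+\avg U .
\]
For a function $f$ on $\mathcal X^n$ and a fixed $S$, let $Hf$ be this projection of the matrix $(x,i)\mapsto f(S^{i\to x})$. As a random variable,
\begin{equation}\label{eq:H}
Hf=f(S')-\frac1n\sum_{j=1}^nf(S^{j\to X})-\E_If(S)+Kf(S).
\end{equation}
It plays the role of a Hessian.

\begin{lemma}\label{lem:hess}
For every symmetric $f$,
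\[
\E(Hf)^2\le\E(Lf)^2\qquad\text{and}\qquad\E[Hf\mid S',I]=(\mathrm{Id}-\E_I)(Lf-f/n)(S').
\]
\end{lemma}

The classical bound in expectation couples a test point with a training point by a single replacement. The next proposition does the same after the sample has been reweighted by a density $\nu$. The coupling has to be signed, and its negative part has mass at most $\frac12\log(1/\delta)$.

\begin{proposition}\label{prop:coupling}
Let $\nu$ be a symmetric function with $0\le\nu\le1/\delta$ and $\E\nu=1$. Let $f$ be the solution of $Lf=\nu-1$ with mean zero, and put $J=\nu(S)+Hf$. Then
\begin{equation}\label{eq:marg}
\E[J\mid S,X]=\nu(S),\qquad\E[J\mid S',I]=\nu(S')-\frac1n(f-\E_If)(S'),
\end{equation}
and
\begin{equation}\label{eq:mass}
\E|J|\le1+\log(1/\delta).
\end{equation}
\end{proposition}

To prove \eqref{eq:mass} we write $\nu=\mu+Lu$, where $\mu$ is bounded and $u$ has a small support. This is the divisible sandpile decomposition \cite{LP09}. Nguyen-Cung and Nguyen \cite{NN26b} combine such a decomposition with an $L_2$ bound for second differences to obtain a weak type inequality, and our argument has the same outline. They lose constant factors in a union bound over the neighbors of the support of $u$ and in an interpolation step. We need no interpolation, and the following inequality accounts for the neighbors without loss.

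\begin{lemma}\label{lem:matrix}
Let $J$ be a matrix all of whose row and column means equal a number $\nu\ge0$. Let $U\ge0$ be a matrix, put $\mu=\nu+\avg U$, and let $\tau\ge\mu$. Then
\[
\avg\min\{J^2,\tau^2\}\le\avg(J-\nu-U^\circ)^2+2\tau\mu-\mu^2 .
\]
\end{lemma}

\subsection{Proof of Lemma \ref{lem:fold}}

Let $s_l\in[-\omega/2,\omega/2]$ be the representative of $y_l$ modulo $\omega$. Let $u_{(1)}\le\dots\le u_{(d)}$ be the numbers $|s_l|$ in increasing order. Each $u_{(m)}$ is a $1$-Lipschitz function of $y$ in the norm $\|\cdot\|_\infty$. Define the half-width of the walls by
\[
r(y)=\max\Bigl\{\rho,\ \max_{2\le m\le d}\bigl(2m\rho-\eps u_{(m)}\bigr)\Bigr\}.
\]
Then $r$ is $\eps$-Lipschitz and $\rho\le r\le2d\rho=2\beta\omega<\omega/2$. Moreover,
\begin{equation}\label{eq:crowd}
\#\{l:|s_l|\le r\}\le r/\rho .
\end{equation}
This is clear if the left-hand side is at most $1$. If it equals $m\ge2$, then $u_{(m)}\le r$, so $r\ge2m\rho-\eps r$ and hence $r\ge m\rho$. Now set
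\[
F(y)_l=\frac\rho\omega s_l-\frac\rho2\clip_{[-1,1]}\Bigl(\frac{s_l}{r}\Bigr),\qquad\chi(y)=\clip_{[0,1]}\Bigl(\frac{u_{(1)}-r}{\eps\rho}-1\Bigr).
\]
The first expression vanishes at $s_l=\pm\omega/2$. Thus $F$ is well defined, continuous and periodic, and $|F(y)_l|\le\rho$.

Let $\|y'-y\|_\infty\le2$, and move from $y$ to $y'$ along a segment in unit time. The quantity $u_{(1)}-r$ changes by at most $2+2\eps\le3$, which gives the bound on $\chi$. Along the segment, $F$ is piecewise smooth. Since $\rho/\omega=\beta/d$, the derivative of $F(y)_l-\frac\beta dy_l$ vanishes when $|s_l|>r$. Otherwise its absolute value is at most
\[
\frac\rho2\cdot\frac{|\dot s_l|+|\dot r|}{r}\le\frac{(1+\eps)\rho}{r}.
\]
Summing over $l$ with the help of \eqref{eq:crowd} and integrating, we bound the left-hand side of \eqref{eq:fold} by $1+\eps$. If $\chi(y)>0$, then $u_{(1)}-r>\eps\rho\ge3$ at $y$. In this case $|s_l|>r$ for all $l$ on the whole segment, and the left-hand side of \eqref{eq:fold} is zero.

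For the second claim, suppose that $u_{(1)}\ge(1+2\eps)\rho$ and that $u_{(m)}\ge2m\rho/\eps$ for all $m\ge2$. Then $r=\rho$ and $\chi=1$. For uniform $y$, the variables $|s_l|$ are independent and $\Pr(|s_l|<t)\le2t/\omega$. Using $\binom dm\le(ed/m)^m$, we get
\[
\Pr(\chi<1)\le\frac{2d(1+2\eps)\rho}{\omega}+\sum_{m=2}^d\binom dm\Bigl(\frac{4m\rho}{\eps\omega}\Bigr)^m\le2\beta(1+2\eps)+\sum_{m\ge2}(4e\eps^2)^m .
\]
The last sum is $O(\eps^4)=O(\eps\beta)$. \qed

\subsection{Proof of Proposition \ref{prop:stable}}

Since $P_Sg=0$, the optimization error equals $\|V\|^2/(2\lambda)$ by \eqref{eq:risks}. This is at most $D\rho_k^2/\lambda=n^{-\kappa+o(1)}$.

For stability, fix $x\in\mathcal X$ and put
\[
\phi_0=\ind\{x\notin S\},\qquad\phi_j=\langle F_j,x^j\rangle+\beta\ind\{x\notin S\},\quad j=1,\dots,k .
\]
Expanding the square gives
\begin{equation}\label{eq:expand}
\ell(x,w_n)=\frac\lambda2\|\bar X-x\|^2+\frac{\|V\|^2}{2\lambda}-\langle V,\bar X\rangle+\sum_{j=0}^k\pi_j\phi_j .
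\end{equation}
Let $S$ and $S'$ be any two samples that differ in one observation, and mark the quantities computed from $S'$ with a prime. We have $\|\bar X'-\bar X\|_\infty\le2/n$. So the first two terms of \eqref{eq:expand} change by at most $4\lambda D/n+D\rho_k^2/\lambda$, which is $o(\eps)$ by \eqref{eq:sizes}.

The set of distinct observations loses at most one point and gains at most one point. Hence $\|y^j(S')-y^j(S)\|_\infty\le2$ and, by \eqref{eq:orth},
\begin{equation}\label{eq:cancel}
\left|\frac1d\langle y^j(S')-y^j(S),x^j\rangle-\bigl(\ind\{x\in S'\}-\ind\{x\in S\}\bigr)\right|\le2\theta .
\end{equation}
By Lemma~\ref{lem:fold}, $|\chi_j'-\chi_j|\le3/(\eps\rho_j)$ for $j\le k$. The same holds for $j=k+1$, because $\chi_{k+1}$ changes by at most $2/(\theta n)$. Therefore $|\pi_j'-\pi_j|\le3/(\eps\rho_{j+1})$, and
\begin{equation}\label{eq:cutoffs}
\sum_{j=0}^k|\pi_j'-\pi_j|\,(d\rho_j+1)\le\frac{6(k+1)}{\eps d}\le\eps .
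\end{equation}

Consider the last term of \eqref{eq:expand}. For $j\ge1$, the inequalities \eqref{eq:fold} and \eqref{eq:cancel} give
\[
|\phi_j'-\phi_j|\le2\theta\beta+(1+\eps)\ind\{\chi_j=0\},
\]
since the change of the indicator in $\phi_j$ cancels. Also $|\phi_0'-\phi_0|\le1$, and $|\phi_j'|\le d\rho_j+1$ for all $j$. By \eqref{eq:cutoffs},
\[
\Bigl|\sum_{j=0}^k(\pi_j'\phi_j'-\pi_j\phi_j)\Bigr|\le\eps+2\theta\beta k+(1+\eps)\Bigl[\pi_0+\sum_{j=1}^k\pi_j\ind\{\chi_j=0\}\Bigr].
\]
If $\chi_j=0$, then $\pi_i=0$ for all $i<j$. So at most one summand in the square brackets is nonzero. As $\theta k\le\eps$, the right-hand side is $1+O(\eps)$.

It remains to treat $\langle V,\bar X\rangle$. If both $\|\bar X\|_\infty$ and $\|\bar X'\|_\infty$ exceed $2\theta$, then $V=V'=0$. Otherwise we may assume that $\|\bar X\|_\infty\le2\theta$. By \eqref{eq:fold} and \eqref{eq:cutoffs}, $\|V'-V\|_1\le k(2\beta+1+\eps)+\eps\le3k$. Thus
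\[
|\langle V',\bar X'\rangle-\langle V,\bar X\rangle|\le2\theta\|V'-V\|_1+\frac2n\|V'\|_1\le6\theta k+\frac{2D\rho_k}{n}=O(\eps).
\]
Adding the contributions of the four terms proves the claim. \qed

\subsection{Proof of Theorem \ref{th:lower}}

Let $A$ be the event that $\|\bar X-\bar x\|_\infty\le\log n/\sqrt n$ and $\chi_1=\dots=\chi_k=1$. By Hoeffding's inequality, the first condition holds with probability at least $1-1/n$. It implies $\|\bar X\|_\infty\le\theta$, so that $\chi_{k+1}=1$.

Draw the shifts $\xi^j$ independently and uniformly from $[0,\omega_j)^d$. Conditionally on $S$, the vectors $y^j$ are independent and uniform modulo their periods. By Lemma~\ref{lem:fold} and the choice of $k$ in \eqref{eq:param},
\[
\Pr(A)\ge\Bigl(1-\frac1n\Bigr)\bigl(1-2\beta(1+C\eps)\bigr)^k\ge\Bigl(1-\frac1n\Bigr)\exp\bigl(-(1-\sqrt\eps)(1+O(\eps))\,p\bigr)\ge e^{-p}.
\]
Fix shifts for which the probability of $A$ over the sample is at least $e^{-p}=\delta$. The algorithm is now deterministic.

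On $A$ every $\pi_j$ equals $1$, so $a=1+\beta k$. The sample covers at most $n$ of the $n^2$ points of $\mathcal X$. By \eqref{eq:risks} and \eqref{eq:sizes},
\[
R(w_n)-R(w^*)\ge Pg\ge\Bigl(1-\frac1n\Bigr)(1+\beta k)=(1-o(1))\Bigl(1+\frac p2\Bigr).
\]
All points of $\mathcal X$ have the same norm, so $R(w_n)-R_n(w_n)=Pg+\lambda\langle v,\bar X-\bar x\rangle$. On $A$, the last term is at most $2\lambda D\log n/\sqrt n$ in absolute value, which is $o(1)$ when $\kappa<1/2$.

Finally, multiply the loss by $\gamma/\gamma_0$, where $\gamma_0=1+O(\eps)$ is the stability parameter in Proposition~\ref{prop:stable}. The algorithm becomes $\gamma$-stable, and $M$, $B$, $\opt$ and the risks are multiplied by the same factor. Section~\ref{sec:loss} and Proposition~\ref{prop:stable} give the stated bounds on $M+B$ and $\opt$. \qed

\subsection{Proof of Theorem \ref{th:upper}}

Let $h(x,S)$ be symmetric in $S$, and suppose that it changes by at most $\gamma$ when one observation of $S$ is replaced. Put
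\[
G(S)=Ph(\cdot,S)-P_Sh(\cdot,S),\qquad\sigma^2=\cvar\bigl(P[h(\cdot,S)^2]\bigr).
\]
We will show that
\begin{align}
\cvar(G)&\le\gamma\Bigl(1+\frac p2\Bigr)+M\sqrt{\frac pn}&&\text{if }0\le h\le M,\label{eq:G1}\\
\cvar(G)&\le\gamma\Bigl(1+\frac p2\Bigr)+2(\sigma+\gamma)\sqrt{\frac pn}+\frac{Mp}{4n}&&\text{if }|h|\le M.\label{eq:G2}
\end{align}

\paragraph{The stability term.}
Suppose first that $\mathcal X$ is finite. Let $\nu$ be a function of $G$ that attains the maximum in \eqref{eq:cvar}. It is symmetric, so Proposition~\ref{prop:coupling} provides $f$ and $J$. Define
\[
\psi=\max_{z\in\mathcal X}h(X,S^{I\to z}).
\]
This is a function of $(S',I)$. Both $h(X,S)$ and $h(X,S')$ lie in $[\psi-\gamma,\psi]$. Using this and then \eqref{eq:marg}, we obtain
\begin{align*}
\E[\nu G]&=\E[\nu(S)h(X,S)]-\E[\nu(S')h(X,S')]\\
&\le\E[\nu(S)h(X,S)]-\E[\nu(S')(\psi-\gamma)]=\E\bigl[J\,(h(X,S)-\psi+\gamma)\bigr]+T,
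\end{align*}
where
\[
T=\frac1n\E\bigl[\psi\cdot(\E_If-f)(S')\bigr].
\]
The factor multiplying $J$ lies in $[0,\gamma]$, and $\E J=1$. By \eqref{eq:mass},
\[
\E\bigl[J\,(h(X,S)-\psi+\gamma)\bigr]\le\gamma\,\E J_+=\gamma\,\frac{1+\E|J|}{2}\le\gamma\Bigl(1+\frac p2\Bigr).
\]

\paragraph{The sampling term.}
If $\nu$ is constant, then $T=0$. Otherwise, let $\nu_s=e^{-sL}\nu$, so that $f=\int_0^\infty(\nu_s-1)\,ds$. For $s>0$ we have $0<\nu_s\le1/\delta$ and $\E\nu_s=1$. Write $b_s=\nu_s(S')$ and $a_s=\E_I\nu_s(S')$. Then
\begin{equation}\label{eq:T}
T=\frac1n\int_0^\infty\E[\psi\,(a_s-b_s)]\,ds .
\end{equation}
The entropy $\Phi(s)=\E[\nu_s\log\nu_s]$ is positive and satisfies $\Phi(0)\le p$. Since $\E[(b_s-a_s)\log a_s]=0$, its rate of decrease is
\[
\mathcal I(s)=-\Phi'(s)=\E[L\nu_s\cdot\log\nu_s]=\E\Bigl[b_s\log\frac{b_s}{a_s}\Bigr]+\E\Bigl[a_s\log\frac{a_s}{b_s}\Bigr].
\]
The two summands are Kullback--Leibler divergences. The sub-additivity of entropy \cite[Theorem 4.10]{BLM13} states that $\Phi(s)\le\sum_i\E[\nu_s\log(\nu_s/\E_i\nu_s)]$. Hence $\Phi\le n\mathcal I$, and so $\sqrt{\mathcal I}\le-\sqrt n\,\Phi'/\sqrt\Phi$. Integrating, we find
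\begin{equation}\label{eq:fisher}
\int_0^\infty\sqrt{\mathcal I(s)}\,ds\le2\sqrt{np},\qquad\int_0^\infty\mathcal I(s)\,ds\le p .
\end{equation}

Suppose that $0\le h\le M$. Pinsker's inequality, applied to both divergences, gives $\E|a_s-b_s|\le\sqrt{\mathcal I(s)}$. Subtracting $M/2$ from $\psi$ shows that the integrand in \eqref{eq:T} is at most $\frac M2\sqrt{\mathcal I(s)}$. Together with \eqref{eq:fisher}, this proves \eqref{eq:G1}.

Suppose that $|h|\le M$. For positive $a,b$ we have
\[
a-b=2\sqrt a\,(\sqrt a-\sqrt b)-(\sqrt a-\sqrt b)^2,\qquad4(\sqrt a-\sqrt b)^2\le(b-a)\log(b/a).
\]
By the Cauchy--Schwarz inequality,
\[
\E[\psi\,(a_s-b_s)]\le\sqrt{\E[a_s\psi^2]\,\mathcal I(s)}+\frac M4\,\mathcal I(s).
\]
Since $a_s=\E[\nu_s(S)\mid S',I]$ and $|\psi-h(X,S)|\le\gamma$, Minkowski's inequality and \eqref{eq:cvar} give $\E[a_s\psi^2]=\E[\nu_s(S)\psi^2]\le(\sigma+\gamma)^2$. Together with \eqref{eq:fisher}, this proves \eqref{eq:G2}.

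\paragraph{General $\mathcal X$.}
Apply the finite case to the empirical measure $\widehat P$ of $N$ independent draws from $P$, and let $N\to\infty$ with $n$ fixed. With probability tending to one, a sample $S\sim\widehat P^n$ uses $n$ different draws, and it is then independent of the remaining ones. Hence $(\widehat P-P)h(\cdot,S)$ and $(\widehat P-P)[h(\cdot,S)^2]$ tend to zero in $L_1$. By the law of large numbers for $V$-statistics, $\int\varphi\,d\widehat P^n\to\int\varphi\,dP^n$ in probability for every bounded $\varphi$. In the second formula of \eqref{eq:cvar}, the variable $c$ may be restricted to a bounded interval, on which the objective is $(1/\delta)$-Lipschitz. It follows that the values of $\cvar(G)$ and $\sigma^2$ computed under $\widehat P$ converge in probability to those under $P$. So \eqref{eq:G1} and \eqref{eq:G2} hold in general.

\paragraph{Conclusion.}
The bound \eqref{eq:gen} follows from \eqref{eq:G1} with $h(x,S)=\ell(x,w_n(S))$.

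For \eqref{eq:excess}, we may assume that $\gamma\le M$, since every algorithm is $M$-stable. Take $h(x,S)=\ell(x,w_n(S))-\ell(x,w^*)$ and let $\mathcal E=\cvar(R(w_n)-R(w^*))$. We have $R(w_n)-R(w^*)\le G+\opt$, and $\sigma^2\le B\mathcal E$ by Assumption~\ref{ass:bern}. For $\zeta\in(0,1)$,
\[
2\sigma\sqrt{\frac pn}\le\zeta\mathcal E+\frac{Bp}{\zeta n},\qquad2\gamma\sqrt{\frac pn}\le\zeta\gamma+\frac{Mp}{\zeta n}.
\]
Thus \eqref{eq:G2} yields
\[
(1-\zeta)\,\mathcal E\le(1+\zeta)\Bigl[\opt+\gamma\Bigl(1+\frac p2\Bigr)\Bigr]+\frac{5(M+B)p}{4\zeta n}.
\]
Choose $\zeta=\eta/(2+\eta)$. Then $\frac{1+\zeta}{1-\zeta}=1+\eta$ and $\frac{5}{4\zeta(1-\zeta)}=\frac{5(2+\eta)^2}{8\eta}\le\frac6\eta$. \qed

\subsection{Proof of Corollary \ref{cor:tail}}

Fix $\delta<\min\{1,e^{2-2t}\}$, so that $1+\frac12\log(1/\delta)>t$. For large $n$, the example of Theorem~\ref{th:lower} with $\kappa=1/2$ is admissible, and it shows that the lower limit is at least $\delta$.

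For the upper limit we may assume that $t>1$. Fix $\delta\in(e^{2-2t},1)$ and then $\eta\in(0,1]$ such that $(1+\eta)(1+\frac12\log(1/\delta))<t$. For large $n$, the right-hand side of \eqref{eq:excess} is below $t\gamma$ for all admissible problems, so the upper limit is at most $\delta$. Letting $\delta$ tend to $\min\{1,e^{2-2t}\}$ in both bounds completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:coupling}}

The function $f$ is symmetric because $\nu$ is. The first identity in \eqref{eq:marg} holds since $Hf$ has zero row means. The second follows from $\E[\nu(S)\mid S',I]=\E_I\nu(S')$ and Lemma~\ref{lem:hess}.

The main step towards \eqref{eq:mass} is the inequality
\begin{equation}\label{eq:weak}
\E\min\{J^2,\tau^2\}\le2\tau-1\qquad\text{for all }\tau>1 .
\end{equation}
Let $u$ minimize
\[
\tfrac12\E[u\,Lu]-\E[(\nu-1)u]+(\tau-1)\E u
\]
over the symmetric functions $u\ge0$. A minimizer exists, because the first two terms are a coercive function of $u-\E u$, and the last term is nonnegative and controls $\E u$. Put $\mu=\nu-Lu$. The gradient of the objective is the symmetric function $\tau-\mu$, so the optimality conditions read
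\[
\mu\le\tau\ \text{ everywhere},\qquad\mu=\tau\ \text{ on }\{u>0\}.
\]
We claim that, for every $S$,
\begin{equation}\label{eq:local}
\E\bigl[\min\{J^2,\tau^2\}\mid S\bigr]\le\E\bigl[(H(f-u))^2\mid S\bigr]+2\tau\mu(S)-\mu(S)^2 .
\end{equation}
If $u(S)>0$, the last two terms add up to $\tau^2$, and the claim is immediate. If $u(S)=0$, consider the nonnegative matrix $U(x,i)=u(S^{i\to x})$. Then $\mu(S)=\nu(S)+Ku(S)=\nu(S)+\avg U$ and $J-\nu(S)-U^\circ=H(f-u)$. All row and column means of $J$ equal $\nu(S)$, so \eqref{eq:local} is Lemma~\ref{lem:matrix}.

Since $L(f-u)=\mu-1$ and $\E\mu=1$, Lemma~\ref{lem:hess} gives $\E(H(f-u))^2\le\E\mu^2-1$. When we take expectations in \eqref{eq:local}, the terms $\E\mu^2$ cancel and \eqref{eq:weak} follows.

Lemma~\ref{lem:hess} also gives $\E J^2=\E\nu^2+\E(Hf)^2\le2\E\nu^2-1\le2/\delta-1$. Finally, $2|J|=\int_0^\infty\min\{J^2,\tau^2\}\,\tau^{-2}\,d\tau$. Splitting the integral at $1$ and $1/\delta$, we conclude that
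\[
2\,\E|J|\le1+\int_1^{1/\delta}\frac{2\tau-1}{\tau^2}\,d\tau+\Bigl(\frac2\delta-1\Bigr)\delta=2+2\log\frac1\delta .
\]
This is \eqref{eq:mass}. \qed

\subsection{Proof of Lemma \ref{lem:hess}}

Every matrix satisfies $\avg(U^\circ)^2=\avg U^2-\avg U_1^2-\avg U_2^2+(\avg U)^2$. We apply this to $U(x,i)=f(S^{i\to x})$ and average over $S$. The first and last terms give $\E f^2$ and $\E(Kf)^2$. The column means give $\E(\E_If)^2=\E[fKf]$.

For the row means, note that if $j\ne i$, then $S^{j\to X}$ is a permutation of the sample obtained from $S^{i\to X}$ by replacing its $j$-th observation with $X_i$. By the symmetry of $f$,
\begin{equation}\label{eq:swap}
\E\bigl[f(S^{j\to X})\mid S^{i\to X}\bigr]=\E_jf(S^{i\to X}),\qquad j\ne i .
\end{equation}
So the row means give $\frac1n\E f^2+\frac{n-1}n\E[fKf]$. Altogether,
\[
\E(Hf)^2=\E(Lf)^2-\frac1n\E[fLf]\le\E(Lf)^2 .
\]

Next, condition on $(S',I)$ in \eqref{eq:H}. By \eqref{eq:swap}, the conditional expectations of the four terms are the functions
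\[
f,\qquad-Kf-\frac1n(f-\E_If),\qquad-\E_If,\qquad\E_IKf,
\]
evaluated at $S'$. Their sum is $(\mathrm{Id}-\E_I)(Lf-f/n)$. \qed

\subsection{Proof of Lemma \ref{lem:matrix}}

Put $W=J-\nu-U^\circ$ and $t=\tau-\mu\ge0$. The matrix $W$ has zero row and column means, and the right-hand side of the lemma equals $\avg W^2+\tau^2-t^2$. The left-hand side does not depend on $U$. We may therefore assume that $U$ minimizes the right-hand side over the compact set $\{U\ge0:\nu+\avg U\le\tau\}$.

If $t=0$ at the minimizer, the inequality is trivial. Otherwise the constraint on $\avg U$ is inactive. The gradient of the objective with respect to $U$ is $2(t-W)$. Hence the matrix $Y=t-W$ is nonnegative, and $U=0$ wherever $Y>0$. At such entries,
\[
J=\nu+W+U^\circ=\mu+W-U_1-U_2,
\qquad\text{so that}\qquad
\tau-J=Y+U_1+U_2\ge Y .
\]
All row and column means of $Y$ equal $t$, and $\avg[YW]=-\avg W^2$. Using the above expression for $J$ on the support of $Y$, we get
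\[
\avg[Y(\tau+J)]=t(\tau+\mu-2\avg U)-\avg W^2=t(t+2\nu)-\avg W^2\ge t^2-\avg W^2 .
\]
On the other hand, $0\le Y\le(\tau-J)_+$ at every entry, so
\[
\avg[Y(\tau+J)]\le\avg[(\tau-J)_+(\tau+J)_+]=\tau^2-\avg\min\{J^2,\tau^2\}.
\]
The last two displays together prove the lemma. \qed

{\small
\begin{thebibliography}{99}

\bibitem{A09}
N.~Alon.
Perturbed identity matrices have high rank: proof and applications.
\emph{Combinatorics, Probability and Computing}, 18:3--15, 2009.

\bibitem{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{BE02}
O.~Bousquet and A.~Elisseeff.
Stability and generalization.
\emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem{BKZ20}
O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy.
Sharper bounds for uniformly stable algorithms.
In \emph{Conference on Learning Theory}, 2020.

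\bibitem{CFM05}
S.~Conti, D.~Faraco, and F.~Maggi.
A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions.
\emph{Archive for Rational Mechanics and Analysis}, 175:287--300, 2005.

\bibitem{D26}
P.~Dewasurendra.
The sharp tail of uniform stability.
arXiv:2608.24098, 2026.

\bibitem{F03}
D.~Faraco.
Milton's conjecture on the regularity of solutions to isotropic equations.
\emph{Annales de l'Institut Henri Poincar\'e, Analyse Non Lin\'eaire}, 20:889--909, 2003.

\bibitem{FV18}
V.~Feldman and J.~Vondr\'ak.
Generalization bounds for uniformly stable algorithms.
In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{FV19}
V.~Feldman and J.~Vondr\'ak.
High probability generalization bounds for uniformly stable algorithms with nearly optimal rate.
In \emph{Conference on Learning Theory}, 2019.

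\bibitem{FS16}
H.~F\"ollmer and A.~Schied.
\emph{Stochastic Finance: An Introduction in Discrete Time}.
De Gruyter, fourth edition, 2016.

\bibitem{KZ21}
Y.~Klochkov and N.~Zhivotovskiy.
Stability and deviation optimal risk bounds with convergence rate $O(1/n)$.
In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2103.12024.

\bibitem{LP09}
L.~Levine and Y.~Peres.
Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile.
\emph{Potential Analysis}, 30:1--27, 2009.

\bibitem{LL20}
Q.~Liu and Z.~Lu.
A tight lower bound for uniformly stable algorithms.
arXiv:2012.13326, 2020.

\bibitem{NN26a}
T.~Nguyen-Cung and B.~T.~Nguyen.
Logarithmic-free moment and generalization bounds for uniformly stable algorithms.
arXiv:2608.09870, 2026.

\bibitem{NN26b}
T.~Nguyen-Cung and B.~T.~Nguyen.
Algorithmic stability I: concentration in Hilbert space.
arXiv:2611.39677, 2026.

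\end{thebibliography}
}

\end{document}
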